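\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\uc}{\mathbf{u}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Per}{\operatorname{Per}}

\begin{document}
\title{Sharp convergence rates for optimal density control\\ of planar robotic swarms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how fast the mean-field density of a robotic swarm converges under a time-independent velocity field. The swarm has diffusion coefficient $\mu$ and is confined to a bounded, piecewise $C^2$ planar Lipschitz domain. The stability theorem of Sinigaglia, Manzoni, Braghin, and Berman states that the equilibrium selected by a static optimal control problem (OCP) is globally asymptotically stable. We strengthen it to three sharp estimates. First, among fields in $L^p$, $p>2$, with squared $L^2$ norm at most $E$, the worst decay rate is $\mu\exp(-E/(16\theta\mu^2))$ up to constant factors. Here $\theta$ is the minimum of $\pi$ and the interior angles of the domain. Second, for the OCP with tracking weight $\alpha$, control weight $\beta$, and no gradient penalty or external drift, every optimal field has rate at least $c\mu\min\{1,\eps\}$, where $\eps=\beta\mu^2/\alpha$. The constant depends only on the domain and on an $L^2$ bound for the target density, and the linear order is attained by a family of bounded targets. Third, suppose that the target of this OCP is positive and Lipschitz on finitely many disjoint compact $C^2$ regions inside the domain, and zero elsewhere. As $\eps\to0$, the rate stays above $c\mu$ for a single region. For several regions it is asymptotic to a multiple of $\mu\sqrt\eps/\log(1/\eps)$, and we identify the constant through a Liouville equation.
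\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{warms} of simple robots can cover or monitor a region by spreading over it according to a prescribed density. When the robots are numerous and their motion is noisy, the design is conveniently carried out on a mean-field model, in which the density solves an advection-diffusion equation and the velocity field is the control \cite{survey}. Since missions have finite duration, the time needed to approach the desired density matters as much as the final accuracy.

Feedback laws that use the current density can achieve exponential convergence \cite{zheng,emerick}, but the robots must then estimate that density. Feedback or time-dependent controls can also accelerate convergence to a given equilibrium \cite{breiten,kalise}. A field that depends only on position requires neither estimation nor knowledge of the initial state. Such fields are known to stabilize regular, strictly positive targets exponentially \cite{bilinear,nonholonomic}, at a rate given by a target-dependent spectral gap.

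Targets that are non-smooth or vanish in part of the domain are handled in \cite{source} by a static Optimal Control Problem (OCP), which weighs the tracking error at equilibrium against the $L^2$ energy of the field. Theorem 3 of \cite{source} states that the optimal equilibrium is globally asymptotically stable. It gives no rate, and the simulations there show very slow convergence for a target with two separate parts.

For one fixed field, exponential convergence at some rate is standard. The difficulty is to bound this rate by the data of the OCP. The Holley--Stroock argument \cite{holley} needs the oscillation of the logarithm of the equilibrium, which the $L^2$ energy does not control. The closest sharp results that we know concern the principal Dirichlet eigenvalue. They treat bounded drifts \cite{hamel}, or drifts in $L^p$ with $p$ above the dimension and an unspecified constant in the exponent \cite{sirakov}. In the plane, the norm penalized by the OCP is the scale-invariant endpoint $p=2$.

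In this paper, we obtain sharp rates on piecewise $C^2$ planar domains. Theorem~\ref{th:any} gives the worst rate among all admissible fields of given energy, up to constant factors. Applied to an optimal field, this bound is exponentially small in the reciprocal of the control weight. Theorem~\ref{th:opt} shows that optimality improves it to a bound linear in small control weights, which is best possible uniformly over bounded targets. Theorem~\ref{th:asym} concerns targets that are positive and Lipschitz on disjoint compact $C^2$ regions and zero elsewhere. It shows that the rate degenerates exactly when there are several regions, and gives its leading term. Theorems~\ref{th:opt} and~\ref{th:asym} concern the OCP to which \cite[Theorem 3]{source} refers, without gradient penalty or external drift. Theorem~\ref{th:any} also applies when these are present.

Our proofs build on several classical ideas. The first theorem combines Talenti's rearrangement method \cite{talenti} with a lemma of Carleson and Chang \cite{carleson}. The role of the smallest angle is familiar from Moser--Trudinger inequalities without boundary conditions \cite{changyang,cianchi}. The other two theorems use the fact that optimal fields are gradients, whose analogue for a density-weighted cost appears in \cite{bierkens}. They also use Nash's smoothing argument \cite{nash}, Ahlfors' comparison argument \cite{ahlfors}, and barriers from the theory of boundary blow-up solutions \cite{bandle}. Expressing a small eigenvalue through capacities is customary in the study of metastability \cite{bovier}.

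Section~\ref{sec:ocp} sets up the OCP and reduces it to a scalar equation. Section~\ref{sec:stab} proves the rates for arbitrary and for optimal fields. Section~\ref{sec:asym} treats small control weights, and Section~\ref{sec:concl} closes with open questions.

\section{The Optimal Control Problem}\label{sec:ocp}

Let $\Omega\subset\mathbb R^2$ be a bounded, connected Lipschitz domain whose boundary consists of finitely many arcs that are $C^2$ up to their endpoints. Obstacles are allowed. We write $V=|\Omega|$ and denote by $\theta$ the minimum of $\pi$ and the interior angles at the corners. Unless indicated otherwise, integrals and the norms $\norm{\cdot}_p$ are taken over $\Omega$.

Under a field $\uc(\x)$, the density of the swarm solves
\begin{equation}\label{eq:fp}
\partial_tq+\nabla\cdot(-\mu\nabla q+\uc q)=0\ \text{ in }\Omega,\qquad
(-\mu\nabla q+\uc q)\cdot\mathbf n=0\ \text{ on }\partial\Omega,\qquad q(0)=q_0,
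\end{equation}
where $\mu>0$. Let $\bar q$ be the equilibrium of unit mass. Given $\alpha,\beta>0$ and a target $z\in L^2(\Omega)$ with $z\ge0$ and $\int z=1$, the static OCP of \cite{source} is
\begin{equation}\label{eq:ocp}
J(\uc)=\frac\alpha2\norm{\bar q-z}_2^2+\frac\beta2\norm{\uc}_2^2\quad\longrightarrow\quad\min_{\uc\in\mathcal U}.
\end{equation}
We take $\mathcal U=\bigcup_{p>2}L^p(\Omega)^2$. Minimizers in the smaller space $H^1(\Omega)^2\cap L^\infty(\Omega)^2$ used in \cite{source} will be seen to solve \eqref{eq:ocp} as well. Throughout,
\[
\eps=\beta\mu^2/\alpha .
\]

\subsection{Analysis and functional setting}

For $\uc\in\mathcal U$, the form $a(q,v;\uc)=\int(\mu\nabla q-\uc q)\cdot\nabla v$ is continuous and weakly coercive on $H^1(\Omega)$. Hence \eqref{eq:fp} has a unique variational solution for each $q_0\in L^2(\Omega)$, and mass is conserved. We use the following known results.

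\begin{itemize}
\item[(F1)] For $\uc\in\mathcal U$, the solutions $q\in H^1(\Omega)$ of $a(q,\cdot\,;\uc)=0$ are the multiples of one a.e.\ positive function \cite{droniou}.
\item[(F2)] For $r>2$ close enough to $2$, if $w\in H^1(\Omega)$ and $v\mapsto\int\nabla w\cdot\nabla v$ is bounded in the $W^{1,r/(r-1)}$ norm, then $w\in W^{1,r}(\Omega)\subset C(\overline\Omega)$. Its norm is controlled by that bound and $\norm w_{H^1}$ \cite{groger}.
\item[(F3)] For $1\le p<\infty$, the map $\phi\mapsto e^\phi$ is $C^1$ from $H^1(\Omega)$ to $L^p(\Omega)$ and takes weakly convergent sequences to strongly convergent ones. This is a standard consequence of Trudinger's inequality \cite{trudinger}.
\item[(F4)] Let $0\le w\in H^1(\Omega)$ vanish on a set of measure at least $\nu>0$, and let $0<\omega\le1/2$. If $\norm{\nabla(w-k)_+}_2\le K|\{w>k\}|^\omega$ for all $k\ge0$, then $w\le C(\Omega,\nu,\omega)K$. Indeed, the Sobolev--Poincar\'e inequality gives $|\{w>l\}|\le(CK/(l-k))^{2/\omega}|\{w>k\}|^2$ for $l>k$, and Stampacchia's iteration lemma applies \cite{stampacchia}.
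\end{itemize}

The \emph{decay rate} $\gamma(\uc)$ is the supremum of the numbers $\gamma$ for which there is a constant $M$ such that
\[
\norm{q(t)-\bar q}_2\le Me^{-\gamma t}\norm{q_0-\bar q}_2
\]
for all $t\ge0$ and all $q_0\in L^2(\Omega)$ of unit mass. We compare it with the spectral gap
\[
\Lambda(\bar q)=\inf\left\{\frac{\int\bar q\,|\nabla f|^2}{\min_{k\in\mathbb R}\int\bar q\,(f-k)^2}\ :\ f\in H^1(\Omega)\text{ nonconstant}\right\}.
\]
The comparison is classical for smooth fields; see, e.g., \cite{hwang}. We include a proof for $\uc\in\mathcal U$.

\begin{proposition}[Equilibrium and dissipation]\label{pr:eq}
Let $\uc\in\mathcal U$. Then $\phi=\log\bar q$ belongs to $W^{1,r}(\Omega)$ for some $r>2$, and
\begin{equation}\label{eq:pyth}
\norm{\uc}_2^2=\mu^2\norm{\nabla\phi}_2^2+\norm{\uc-\mu\nabla\phi}_2^2 .
\end{equation}
For every $q_0\in L^2(\Omega)$ of unit mass,
\begin{equation}\label{eq:decay}
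\norm{q(t)/\bar q-1}_{L^2(\bar q)}\le e^{-\mu\Lambda(\bar q)t}\norm{q_0/\bar q-1}_{L^2(\bar q)} .
\end{equation}
In particular $\gamma(\uc)\ge\mu\Lambda(\bar q)$, and equality holds if $\uc=\mu\nabla\phi$.
\end{proposition}

\begin{proof}
Since $\uc\bar q\in L^r$ for some $r>2$, (F2) gives $\bar q\in W^{1,r}$ after decreasing $r$. To bound $\bar q$ from below, choose $k_0$ with $|\{\phi\ge k_0\}|>0$ and set $w_n=\min\{n,(k_0-\phi)_+\}\in H^1$. For $0\le k<n$, test the stationary equation with the reciprocal of the truncation of $\bar q$ to $[e^{k_0-n},e^{k_0-k}]$. With $G=\{k<k_0-\phi<n\}$, this gives $\mu\int_G|\nabla\phi|^2=\int_G\uc\cdot\nabla\phi$. Therefore
\[
\norm{\nabla(w_n-k)_+}_2\le\mu^{-1}\norm{\uc}_p\,|\{w_n>k\}|^{1/2-1/p}.
\]
By (F4), $w_n$ is bounded independently of $n$. Thus $\phi\in W^{1,r}$. Testing with $1/\bar q$ yields $\int(\uc-\mu\nabla\phi)\cdot\nabla\phi=0$, which proves \eqref{eq:pyth}.

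Multiplication by any power of $\bar q$ is bounded on $H^1$. We may therefore test \eqref{eq:fp} with $f=q/\bar q-1$ and obtain
\[
\frac12\frac{d}{dt}\int\bar qf^2=-a(\bar qf,f;\uc)=-\mu\int\bar q\,|\nabla f|^2-a(\bar q,f^2/2;\uc).
\]
The last term vanishes by density, since the stationary flux lies in $L^r$ and $f^2\in W^{1,r/(r-1)}$. As $\int\bar qf=0$, \eqref{eq:decay} follows.

By Rellich's theorem, $\Lambda(\bar q)$ is attained at an eigenfunction $f_1$ with $\int\bar qf_1=0$. If $\uc=\mu\nabla\phi$, then $a(\bar qf,v;\uc)=\mu\int\bar q\,\nabla f\cdot\nabla v$. In that case $\bar q(1+e^{-\mu\Lambda(\bar q)t}f_1)$ solves \eqref{eq:fp}, which proves equality.
\end{proof}

\subsection{Optimality conditions}

Identity \eqref{eq:pyth} reduces the OCP to the scalar problem
\begin{equation}\label{eq:red}
F(\phi)=\frac12\norm{e^\phi-z}_2^2+\frac\eps2\norm{\nabla\phi}_2^2\ \longrightarrow\ \min,\qquad \phi\in H^1(\Omega),\quad\int e^\phi=1 .
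\end{equation}
We drop the bar from the equilibrium when no confusion can arise.

\begin{proposition}[Existence and structure of optimal controls]\label{pr:el}
Problem \eqref{eq:ocp} has a solution. Its solutions are exactly the fields $\uc^\star=\mu\nabla\phi$ with $\phi$ solving \eqref{eq:red}, and they include every minimizer of $J$ over $H^1(\Omega)^2\cap L^\infty(\Omega)^2$. For each solution there is a number $m$ such that $q=e^\phi$ satisfies
\begin{equation}\label{eq:el}
\eps\int\nabla\phi\cdot\nabla v+\int q(q-z+m)v=0\qquad\forall v\in H^1(\Omega).
\end{equation}
Moreover,
\begin{equation}\label{eq:m}
m=\int q(z-q)=\frac\eps V\int\frac{|\nabla\phi|^2}{q},\qquad
0\le m\le\frac{\norm z_2^2}4,\qquad\norm q_2\le\norm z_2,\qquad\norm q_\infty\le\norm z_\infty .
\end{equation}
\end{proposition}

\begin{proof}
Write a minimizing sequence for \eqref{eq:red} as $\phi_n=\tilde\phi_n-\log\int e^{\tilde\phi_n}$ with $\int\tilde\phi_n=0$. Then $\tilde\phi_n$ is bounded in $H^1$, and (F3) gives a minimizer. Every minimizer satisfies \eqref{eq:el} by the Lagrange multiplier rule. Since $q(q-z+m)\in L^{3/2}$, (F2) shows that $\mu\nabla\phi\in\mathcal U$. The equilibrium of this field is $e^\phi$. For an arbitrary field, \eqref{eq:pyth} gives
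\[
J(\uc)=\alpha F(\log\bar q)+\frac\beta2\norm{\uc-\mu\nabla\log\bar q}_2^2,
\]
which identifies the solutions of \eqref{eq:ocp}. By density and (F3), the infimum of $J$ is already approached by smooth gradient fields. It is thus unchanged by restriction to $H^1\cap L^\infty$.

The choices $v=1$ and $v=1/q$ give the two formulas for $m$. Hence $0\le m\le\norm q_2\norm z_2-\norm q_2^2$, which bounds $m$ and $\norm q_2$. If $z$ is bounded, the choice $v=(\phi-\log\norm z_\infty)_+$ gives the last estimate.
\end{proof}

The number $\alpha m$ is the mass multiplier $\lambda_m$ of \cite{source}. We do not assume that the optimal control is unique. Equation \eqref{eq:el} is the Neumann problem for
\[
\eps\Delta\phi=q(q-z+m).
\]
We will repeatedly use the comparison principle: if $g$ is increasing, $\Delta\phi_1\ge g(\phi_1)$, $\Delta\phi_2\le g(\phi_2)$, and $\phi_1\le\phi_2$ on the boundary, then $\phi_1\le\phi_2$. It follows by testing with $(\phi_1-\phi_2)_+$.

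\begin{proposition}[Density outside the target]\label{pr:ahl}
Suppose that $z=0$ in a disk $B_R(\x_0)\subset\Omega$, and let $W=2R/(R^2-|\x-\x_0|^2)$. Every optimal equilibrium satisfies $q\le\sqrt\eps\,W$ and $mq\le2\eps W^2$ in this disk.
\end{proposition}

\begin{proof}
In the disk, $\eps\Delta\phi\ge e^{2\phi}$ and $\eps\Delta\phi\ge me^\phi$. Since $\Delta\log W=W^2$, the corresponding equations are solved by $\log(\sqrt\eps\,W)$ and, if $m>0$, by $\log(2\eps W^2/m)$. Both functions tend to $+\infty$ at the boundary, so comparison applies.
\end{proof}

\section{Stability Analysis of the OCP}\label{sec:stab}

In this section, we first bound the decay rate by the control energy alone. We then use the optimality conditions to obtain a stronger bound for the solutions of the OCP.

\subsection{Fields of given energy}

In this subsection, the positive constants $c,C,K$ depend only on $\Omega$. We denote the perimeter relative to $\Omega$ by $\Per$. Estimates of the following type are known; see, e.g., \cite{cianchi}.

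\begin{proposition}[Isoperimetric inequality]\label{pr:iso}
There is $K$ such that every measurable $G\subset\Omega$ with $|G|=s\in(0,V)$ satisfies
\[
\Per(G)\ge I(s):=\left(\frac{2\theta\,s(V-s)}{V\big(1+K\min\{s,V-s\}^{1/4}\big)}\right)^{1/2}.
\]
\end{proposition}

\begin{proof}
By passing to the complement, we may assume $s\le V/2$. For $s$ bounded away from zero, the usual relative isoperimetric inequality suffices if $K$ is large.

In the plane, or in a sector of opening at least $\theta$, the squared relative perimeter of a bounded set is at least $2\theta$ times its area. See \cite{lions} for convex sectors and \cite{choe} for their complements. By the coarea formula, $\sqrt{2\theta}\norm v_{L^2}\le\int|Dv|$ there, for every BV function $v$ with bounded support.

For small $r$, each piece $\Omega\cap B_r(\x)$ is identified with a piece of the plane or of such a sector by a $(1+Cr)$-bi-Lipschitz map that preserves the boundary. Indeed, if $\x$ is farther than a fixed large multiple of $r$ from the corners, the boundary in $B_r(\x)$ is empty or a $C^{1,1}$ graph, which we flatten. Near a corner, use oblique coordinates in which the two arcs are $y_2=h_1(y_1)$ and $y_1=h_2(y_2)$, with $h_i(0)=h_i'(0)=0$. Extend the $h_i$ by zero and take the map $(y_1-h_2(y_2),\,y_2-h_1(y_1))$.

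Let $\{\zeta_i\}$ be a partition of unity subordinate to disks of radius $r$, with $\sum_i|\nabla\zeta_i|\le C/r$. Then
\[
\sqrt{2\theta s}\le\sum_i\sqrt{2\theta}\,\norm{\zeta_i1_G}_2\le(1+Cr)\big(\Per(G)+Cs/r\big).
\]
Taking $r=s^{1/4}$ gives $\Per(G)^2\ge2\theta s(1-Cs^{1/4})$ for small $s$, which completes the proof.
\end{proof}

We will measure areas by the variable $\tau(s)=\int_{V/2}^s2\theta/I^2$. It maps $(0,V)$ increasingly onto $\mathbb R$ and differs from $\log(s/(V-s))$ by a bounded function. Consequently,
\begin{equation}\label{eq:tau}
\tau(V-s)=-\tau(s),\qquad\frac{ds}{d\tau}=\frac{I(s)^2}{2\theta}\le s\le Ce^\tau .
\end{equation}
We also need the following inequality from \cite{carleson}: for $0\le b\in L^2(0,\infty)$,
\begin{equation}\label{eq:cc}
\int_0^\infty\exp\Big(2\int_0^xb-x\Big)\,dx\le\exp\Big(1+\int_0^\infty b^2\Big).
\end{equation}
To verify it, we may assume by monotone convergence that $b$ has bounded support. Let $y(x)=\int_x^\infty\exp\big(\int_x^\xi(2b-1)\big)d\xi$ and $k=1-1/y$. Then $y=1$ for large $x$, and $(\log y+1/y)'=k^2-2bk\ge-b^2$. Integration gives $\log y(0)\le1+\int b^2$.

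\begin{proposition}[Estimate on a nodal region]\label{pr:nodal}
Let $\phi\in W^{1,r}(\Omega)$ with $r>2$, let $0\le f\in H^1(\Omega)$, and suppose that $G=\{f>0\}$ has measure in $(0,V)$. Then
\[
\int e^\phi f^2\le C\exp\Big(\tau(|G|)+\frac1{8\theta}\int_G|\nabla\phi|^2\Big)\int e^\phi|\nabla f|^2 .
\]
\end{proposition}

\begin{proof}
The function $g=e^{\phi/2}f$ lies in $H^1$ and satisfies
\begin{equation}\label{eq:g}
|\nabla g|\le\tfrac12|\nabla\phi|\,g+e^{\phi/2}|\nabla f| .
\end{equation}
Let $g^*$ be its decreasing rearrangement on $(0,V)$. Choose increasing measurable sets $G_s$ with $|G_s|=s$ and $\{g>g^*(s)\}\subset G_s\subset\{g\ge g^*(s)\}$. Then $G_{|G|}=G$ up to a null set. If $s_1<s_2$ and $g^*(s_2)<l<g^*(s_1)$, then $G_{s_1}\subset\{g>l\}\subset G_{s_2}$. The coarea formula and Proposition~\ref{pr:iso} give
\begin{equation}\label{eq:coarea}
\big(g^*(s_1)-g^*(s_2)\big)\min_{[s_1,s_2]}I\le\int_{G_{s_2}\setminus G_{s_1}}|\nabla g| .
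\end{equation}
In particular, $g^*$ is locally absolutely continuous. Set $Y(\tau)=g^*(s(\tau))$ and $\tau_0=\tau(|G|)$. Define $A,H\ge0$ a.e.\ on $(-\infty,\tau_0)$ by
\[
A^2=\frac1{8\theta}\frac d{d\tau}\int_{G_{s(\tau)}}|\nabla\phi|^2,\qquad
H^2=\frac1{2\theta}\frac d{d\tau}\int_{G_{s(\tau)}}e^\phi|\nabla f|^2 .
\]
Insert \eqref{eq:g} in \eqref{eq:coarea}, use $g\le g^*(s_1)$ outside $G_{s_1}$, and apply the Cauchy--Schwarz inequality. Passing to derivatives, we find $-IY'\le(2\theta\,ds/d\tau)^{1/2}(AY+H)$. By \eqref{eq:tau}, this says $-Y'\le AY+H$. Since $Y(\tau_0)=0$,
\[
Y(\tau)\le\int_\tau^{\tau_0}H(\sigma)\exp\Big(\int_\tau^\sigma A\Big)d\sigma .
\]
Now \eqref{eq:tau}, the Cauchy--Schwarz inequality, and Fubini's theorem yield
\[
\int g^2\le C\int_{-\infty}^{\tau_0}e^\tau Y^2\,d\tau
\le C\norm H_{L^2}^2\int_{-\infty}^{\tau_0}e^\sigma\int_0^\infty\exp\Big(2\int_{\sigma-x}^\sigma A-x\Big)dx\,d\sigma .
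\]
By \eqref{eq:cc}, the right-hand side is at most $C\norm H_{L^2}^2\exp(\tau_0+\norm A_{L^2}^2)$. The definitions of $A$ and $H$ give the claim.
\end{proof}

We can now establish the first rate estimate.

\begin{theorem}[Sharp rate for a given control energy]\label{th:any}
There are $c,C>0$, depending only on $\Omega$, such that every $\uc\in\mathcal U$ satisfies
\begin{equation}\label{eq:any}
\gamma(\uc)\ge\mu\Lambda(\bar q)\ge c\mu\exp\Big(-\frac{\norm{\uc}_2^2}{16\,\theta\mu^2}\Big).
\end{equation}
Conversely, for every $E\ge0$ there is $\uc\in C^\infty(\overline\Omega)^2$ with $\norm{\uc}_2^2\le E$ and
\[
\gamma(\uc)\le C\mu\exp\Big(-\frac E{16\,\theta\mu^2}\Big).
\]
\end{theorem}

\begin{proof}
Let $\phi=\log\bar q$, and let $f$ be an eigenfunction for $\Lambda=\Lambda(\bar q)$. The sets $G_\pm=\{\pm f>0\}$ have positive measure. Testing the eigenvalue equation with $f_\pm$ gives $\int\bar q|\nabla f_\pm|^2=\Lambda\int\bar qf_\pm^2$. Hence Proposition~\ref{pr:nodal} implies
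\[
1\le C\Lambda\exp\Big(\tau(|G_\pm|)+\frac1{8\theta}\int_{G_\pm}|\nabla\phi|^2\Big).
\]
The two sets are disjoint, so $\tau(|G_+|)+\tau(|G_-|)\le0$ by \eqref{eq:tau}. Multiplying the two inequalities gives $1\le C^2\Lambda^2\exp(\norm{\nabla\phi}_2^2/(8\theta))$. Proposition~\ref{pr:eq} now proves \eqref{eq:any}.

For the converse, choose $\x_0\in\partial\Omega$ at which the interior angle is $\theta$. Fix a small $r_0$. For $r\le r_0$, the length of $\Omega\cap\partial B_r(\x_0)$ is $r(\theta+O(r))$. For $L\ge1$, define
\[
\Phi(y)=\begin{cases}0,&y\le0,\\-4y,&0\le y\le L,\\4y-8L,&L\le y\le4L,\\8L,&y\ge4L.\end{cases}
\]
Mollify $\Phi$ with a kernel supported in $[0,1]$, which changes it by at most $4$. Evaluate the result at $y=\log(r_0/|\x-\x_0|)$ to obtain $\phi\in C^\infty(\overline\Omega)$. Then
\[
\norm{\nabla\phi}_2^2\le16\int_0^{4L+1}(\theta+Ce^{-y})\,dy\le64\theta L+C_0 .
\]
The function $f=\min\{1,(y-L)_+\}$ satisfies $\int e^\phi|\nabla f|^2\le Ce^{-4L}$. It equals $0$ on $\{y\le0\}$ and $1$ on $\{y\ge4L\}$. The integral of $e^\phi$ over each of these sets is at least $c$, since the second has area at least $ce^{-8L}$.

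The equilibrium of $\uc=\mu\nabla\phi$ is proportional to $e^\phi$, so $\gamma(\uc)\le C\mu e^{-4L}$. Choose $L$ by $64\theta L+C_0=E/\mu^2$. If this gives $L<1$, take $\uc=0$ and enlarge $C$.
\end{proof}

\begin{remark}[Gradient penalty and external drift]
If the penalty $\frac{\beta_g}2\norm{\nabla\uc}_2^2$ of \cite{source} is added to $J$, comparison with $\uc=0$ shows that any minimizer satisfies $\norm{\uc}_2^2/\mu^2\le\norm{z-1/V}_2^2/\eps$. Thus \eqref{eq:any} gives a rate independent of $\beta_g\ge0$. With an external field $\mathbf b\in\mathcal U$, \eqref{eq:any} applies to $\uc+\mathbf b$.
\end{remark}

\subsection{Optimal fields}

The slow fields just constructed make the equilibrium exponentially small in an annular region. The optimality condition prevents this.

\begin{theorem}[Sharp rate for optimal controls]\label{th:opt}
\emph{(i)} Let $\norm z_2\le Z$. Let $\uc^\star$ be any solution of \eqref{eq:ocp}, with equilibrium $\bar q$ and multiplier $m$, and set $\delta=\min\{1,\eps/(m+\sqrt\eps)\}$. There are $c,c',C>0$, depending only on $\Omega$ and $Z$, such that
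\begin{equation}\label{eq:opt}
\min_{\overline\Omega}\bar q\ge c\delta,\qquad\gamma(\uc^\star)\ge c\mu\delta\ge c'\mu\min\{1,\eps\}.
\end{equation}
Moreover, for every probability density $q_0\in L^2(\Omega)$,
\begin{equation}\label{eq:sup}
\norm{q(t)/\bar q-1}_\infty\le Ce^{-\gamma(\uc^\star)(t-t_0)}\qquad\text{for }t\ge t_0:=\frac2{\mu\delta}.
\end{equation}
\emph{(ii)} In every such domain there are targets $z_\eps$, uniformly bounded in $L^\infty(\Omega)$, such that for small $\eps$ all their optimal controls satisfy $\gamma(\uc^\star)\le C\mu\eps$, with $C$ depending only on $\Omega$.
\end{theorem}

\begin{proof}
(i) Write $q=\bar q=e^\phi$. Let $\delta_1=\min\{\delta,1/(2V)\}$ and $w=(\log\delta_1-\phi)_+$. The set $\{w=0\}$ carries at least half of the mass of $q$. Since $\norm q_2\le Z$, its measure is at least $1/(4Z^2)$. On $\{w>0\}$ we have
\[
q(q-z+m)\le\delta(\delta+m)\le\eps,
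\]
because $z\ge0$ and $\delta\le\sqrt\eps$. Testing \eqref{eq:el} with $v=(w-k)_+$, $k\ge0$, and using the Poincar\'e inequality gives
\[
\norm{\nabla v}_2^2\le\int v\le C|\{w>k\}|^{1/2}\norm{\nabla v}_2 .
\]
By (F4), $w\le C$, that is, $q\ge c\delta$.

Let $\int qf=0$, and let $f_\Omega$ be the Lebesgue average of $f$. By the H\"older and Sobolev--Poincar\'e inequalities,
\[
\norm f_{L^4(q)}\le2\norm{f-f_\Omega}_{L^4(q)}\le2Z^{1/4}\norm{f-f_\Omega}_8\le C\norm{\nabla f}_2 .
\]
Consequently,
\begin{equation}\label{eq:sob}
\norm f_{L^2(q)}^2\le\norm f_{L^4(q)}^2\le\frac C\delta\int q|\nabla f|^2 .
\end{equation}
Together with Proposition~\ref{pr:eq} and $m\le Z^2/4$, this proves \eqref{eq:opt}.

For \eqref{eq:sup}, let $P_t$ be the symmetric Markov semigroup of the form $\mu\int q|\nabla f|^2$ on $L^2(q)$, and set $Q_tf=P_tf-\int qf$. If $f\in L^2(q)$ and $\norm f_{L^1(q)}\le1$, then $\norm{Q_tf}_{L^1(q)}\le2$. By interpolation, $y=\norm{Q_tf}_{L^2(q)}^2$ satisfies $y^{3/2}\le2\norm{Q_tf}_{L^4(q)}^2$. Hence \eqref{eq:sob} gives $y'\le-c\mu\delta y^{3/2}$, and so $y(t_0/2)\le C$.

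Thus $Q_{t_0/2}$ has norm at most $C$ from $L^1(q)$ to $L^2(q)$ and, by duality, from $L^2(q)$ to $L^\infty$. The norm of $Q_t$ on $L^2(q)$ is $e^{-\gamma(\uc^\star)t}$. Applying $Q_t=Q_{t_0/2}Q_{t-t_0}Q_{t_0/2}$ to $q_0/\bar q$ proves \eqref{eq:sup}.

(ii) Let $S$ be the union of two disjoint closed disks $S_1,S_2\subset\Omega$ of equal radius. Choose coordinates so that their centers lie on $\{x_1=0\}$. Set
\[
z^0=1_S/|S|,\qquad\sigma=\sin(x_1/\sqrt\eps),\qquad z_\eps=(1+\sigma/2)z^0 .
\]
Each disk has $z_\eps$-mass $1/2$. Comparison in \eqref{eq:red} with fixed smooth positive densities close to $z^0$ gives $\limsup_{\eps\to0}\norm{q-z_\eps}_2\le\frac12|S|^{-1/2}$. Hence, for small $\eps$,
\[
\int_{S_j}q\ge\frac12-\frac1{2\sqrt2}-o(1)\ge\frac18,\qquad j=1,2 .
\]
Take a fixed $f\in C_c^\infty(\Omega)$ equal to $1$ near $S_1$ and to $0$ near $S_2$. Proposition~\ref{pr:ahl} gives $mq\le C\eps$ on the support of $\nabla f$. Therefore $m\Lambda(q)\le C\eps$.

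It remains to show $m\ge c$. Testing \eqref{eq:el} with $\sigma$ gives
\[
\frac12\int qz^0\sigma^2=\eps\int\nabla\phi\cdot\nabla\sigma+\int q(q-z^0+m)\sigma .
\]
By \eqref{eq:m}, $q$ and $m$ are uniformly bounded. Thus $qz^0$ and $q(q-z^0+m)$, extended by zero to the plane, have total variation at most $C(1+\norm{\nabla\phi}_2)$. Write $\sigma^2=\frac12-\frac12\cos(2x_1/\sqrt\eps)$ and integrate these two functions against the oscillating factors by parts. Since also $\norm{\nabla\sigma}_2\le C/\sqrt\eps$, we obtain
\[
c\le\frac14\int qz^0\le C\sqrt\eps\,(1+\norm{\nabla\phi}_2).
\]
Hence $\eps\norm{\nabla\phi}_2^2\ge c$ for small $\eps$. The second formula for $m$ in \eqref{eq:m} gives $m\ge c$.
\end{proof}

The right-hand side of \eqref{eq:sup} does not involve $q_0$. It therefore bounds the recovery time after a transient perturbation, whatever $L^2$ probability density the perturbation leaves behind.

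\section{Asymptotic Analysis for Small Control Weights}\label{sec:asym}

In this section, we fix a target of the following form and let $\eps\to0$.

\medskip\noindent\textbf{Assumption (T).} The set $S=S_1\cup\dots\cup S_N$ is a union of connected open sets with $C^2$ boundaries, whose closures are disjoint and contained in $\Omega$. The target $z$ is Lipschitz and strictly positive on $\overline S$, and vanishes on $D=\Omega\setminus\overline S$.
\medskip

Normalized indicator functions of such sets are the basic example. For each $\eps$, let $q=e^\phi$ be any optimal equilibrium. From now on $\eps$ is small, $\ell=\log(1/\eps)$, and constants depend only on $\Omega$ and $z$. We write $|\partial S|$ for the length of $\partial S$, and $d$ for the signed distance to $\partial S$, positive in $D$.

Fix $R>0$ so small that the collar $\{|d|\le3R\}$ is a tubular neighborhood of $\partial S$ inside $\Omega$. There $d$ is $C^2$, and the level set $\{d=s\}$ has length $|\partial S|+O(|s|)$. If $s=d+\mathrm{const}>0$, then
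\[
\Delta(-j\log s-K\sqrt s)=\frac j{s^2}+\frac K{4s^{3/2}}-\Big(\frac js+\frac K{2\sqrt s}\Big)\Delta d .
\]
After decreasing $R$, we therefore have in the collar
\begin{equation}\label{eq:bar}
\Delta(-j\log s-K\sqrt s)\ge\frac j{s^2}+\frac K{8s^{3/2}}\qquad\text{for }j\in\{1,2\},\ K\ge1,\ 0<s\le2R .
\end{equation}

\subsection{The optimal equilibrium}

\begin{proposition}[Asymptotics of the mass multiplier]\label{pr:mass}
Under (T), we have $\norm{q-z}_2\le C\eps^{1/4}$, $q\ge c$ on $\overline S$, and
\begin{equation}\label{eq:up}
q\le\frac{\sqrt\eps\,(1+Cd)}d,\qquad mq\le\frac{2\eps(1+Cd)}{d^2}\qquad\text{in }D .
\end{equation}
Furthermore,
\begin{equation}\label{eq:masym}
m=(1+o(1))\,\frac{|\partial S|}{2|S|}\,\sqrt\eps\,\ell .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: upper bounds.} For $0<d\le R$, apply Proposition~\ref{pr:ahl} in the exterior disk of radius $R$ tangent to $\partial S$ at the nearest point. At the point considered, $W=1/(d(1-d/(2R)))$. On $\{d>R\}$ we have $\phi\le\max_{\{d=R\}}\phi$, as is seen by testing \eqref{eq:el} with the positive part of the difference, restricted to that set. This proves \eqref{eq:up}.

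Let $\tilde z$ be a strictly positive Lipschitz extension of $z|_{\overline S}$ to $\overline\Omega$, and put $q_1=\tilde z/(1+d_+/\sqrt\eps)$. Integration over the level sets of $d$ gives
\[
\norm{q_1-z}_2^2+\eps\norm{\nabla\log q_1}_2^2\le C\sqrt\eps,\qquad\int q_1=1+O(\sqrt\eps\,\ell).
\]
Using $q_1/\int q_1$ as a competitor, we find $F(\phi)\le C\sqrt\eps$. Hence $\norm{q-z}_2\le C\eps^{1/4}$, and \eqref{eq:m} gives $m\le C\eps^{1/4}$.

\emph{Step 2: mass balance.} Let $b=\frac13\min_{\overline S}z$ and $\chi=\min\{1,q/b\}$. Testing \eqref{eq:el} with $1/\max\{q,b\}$ gives
\[
\int\chi\,(q-z+m)=\eps\int_{\{q>b\}}\frac{|\nabla\phi|^2}q=O(\sqrt\eps).
\]
Since $|\chi-1_S|\le|q-z|/b$ a.e., Step 1 allows us to replace $\chi$ by $1_S$ with an error $O(\sqrt\eps)$. Therefore
\begin{equation}\label{eq:bal}
m|S|=\int_Dq+O(\sqrt\eps).
\end{equation}
Use $q\le\norm z_\infty$ where $d<\sqrt\eps$, and \eqref{eq:up} elsewhere. This gives
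\[
\int_Dq\le\tfrac12|\partial S|\sqrt\eps\,\ell+C\sqrt\eps,
\]
which proves the upper bound in \eqref{eq:masym}. By \eqref{eq:opt}, it also implies $q\ge c\sqrt\eps/\ell$ in $\Omega$.

\emph{Step 3: a lower bound inside $S$.} Define
\[
\eta=\min\Big\{\frac b2,\ \min_{\overline S}q\Big\},\qquad h=\Big(\frac{4\eps}{b\eta}\log\frac b\eta\Big)^{1/2} .
\]
By Step 2, $\sqrt\eps/b\le h\le C\eps^{1/4}\ell$. If $d(\x_0)\le-h$, consider on $B_h(\x_0)\subset S$ the function
\[
p(\x)=\log\eta+\frac{b\eta}{4\eps}\big(h^2-|\x-\x_0|^2\big).
\]
It satisfies $p\le p(\x_0)=\log b$, and $p\le\phi$ on the boundary of the disk. On $\{\phi<p\}$ we have $\eta\le q<b$. Since $m\le b$,
\[
-\eps\Delta\phi=q(z-m-q)\ge b\eta=-\eps\Delta p
\]
on that set. Testing with $(p-\phi)_+$ shows $\phi\ge p$. Thus $q\ge b$ on $\{d\le-h\}$.

\emph{Step 4: a lower bound across $\partial S$.} In the strip $\{-h<d<R\}$, set $s=d+2h$ and
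\[
\underline q=\frac{\sqrt\eps}s\exp(-K_0\ell\sqrt s).
\]
Since $m\le C\sqrt\eps\,\ell$, inequality \eqref{eq:bar} shows that, for a large fixed $K_0$,
\[
\frac{\underline q(\underline q+m)}\eps\le\frac1{s^2}+\frac{C\ell}s\le\Delta\log\underline q .
\]
On the other hand, $\eps\Delta\phi\le q(q+m)$. On $\{d=-h\}$ we have $\underline q\le\sqrt\eps/h\le b\le q$. On $\{d=R\}$ we have $\underline q\le R^{-1}\eps^{1/2+K_0\sqrt R}\le q$ by Step 2. Comparison gives $q\ge\underline q$ in the strip.

As $\ell\sqrt h\to0$, this bound and Step 3 imply $\eta\ge c\sqrt\eps/h$. By the definition of $h$, it follows that $\eta\log(b/\eta)\ge c$. Hence $\eta\ge c$, so that $q\ge c$ on $\overline S$ and $h\le C\sqrt\eps$. Finally,
\[
\int_Dq\ge\int_{\{0<d<\ell^{-3}\}}\underline q\ge(1-o(1))\,|\partial S|\sqrt\eps\,\log\frac{\ell^{-3}}{2h}
=(1-o(1))\,\tfrac12|\partial S|\sqrt\eps\,\ell .
\]
Together with \eqref{eq:bal}, this completes the proof of \eqref{eq:masym}.
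\end{proof}

Away from the target, the equilibrium is thus of size $\eps/m$. Its shape is described by the Liouville problem
\begin{equation}\label{eq:liou}
\Delta\psi=e^\psi\ \text{ in }D,\qquad\nabla\psi\cdot\mathbf n=0\ \text{ on }\partial\Omega,\qquad d^2e^\psi\to2\ \text{ as }d\to0^+ .
\end{equation}
Solutions are understood weakly, in the class of functions that are continuous and locally $H^1$ on $\overline\Omega\setminus\overline S$.

\begin{proposition}[Limit profile]\label{pr:prof}
Under (T), problem \eqref{eq:liou} has a unique solution $\psi$. The functions $\rho_\eps=mq/\eps$ converge to $e^\psi$ locally uniformly on $\overline\Omega\setminus\overline S$. Moreover, $\rho_\eps\ge c$ in $\Omega$, $\rho_\eps\le Ce^\psi$ in $D$, and $\min_{\overline S}\rho_\eps\to\infty$.
\end{proposition}

\begin{proof}
If $\psi_1,\psi_2$ are solutions and $k>0$, then $(\psi_1-\psi_2-k)_+$ vanishes near $\partial S$. Testing the difference of the equations with it shows that it is zero. This proves uniqueness.

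By \eqref{eq:masym}, $m/\sqrt\eps\to\infty$ and $\eps/m\to0$. Thus \eqref{eq:opt} gives $\rho_\eps\ge c$, and Proposition~\ref{pr:mass} gives $\min_{\overline S}\rho_\eps\to\infty$. In $D$, the function $\psi_\eps=\log\rho_\eps$ solves
\begin{equation}\label{eq:psie}
\Delta\psi_\eps=e^{\psi_\eps}+\frac\eps{m^2}e^{2\psi_\eps},
\end{equation}
with the Neumann condition on $\partial\Omega$. By \eqref{eq:up}, both $\psi_\eps$ and its Laplacian are uniformly bounded away from $\overline S$.

Let $\zeta$ be a smooth cutoff vanishing near $\overline S$. Testing with $\zeta^2\psi_\eps$ gives local $H^1$ bounds. Then (F2) bounds $\zeta\psi_\eps$ in $W^{1,r}$. Hence every sequence $\eps\to0$ has a subsequence along which $\psi_\eps$ converges locally uniformly to a function $\psi$. This limit satisfies the first two conditions in \eqref{eq:liou}, as well as $c\le e^\psi\le2(1+Cd)/d^2$.

Fix $K\ge1$ such that $2R^{-2}e^{-K\sqrt R}\le\rho_\eps$ in $\Omega$ for all small $\eps$. For fixed $s_0\in(0,R)$, put $s=d+s_0$. By \eqref{eq:bar}, $\log(2/s^2)-K\sqrt s$ is a subsolution of \eqref{eq:psie} in $\{0<d<R\}$ when $\eps$ is small. It also lies below $\psi_\eps$ on the boundary of this strip. Apply comparison, and let first $\eps\to0$ and then $s_0\to0$. We obtain $e^\psi\ge2d^{-2}e^{-K\sqrt d}$ in the strip.

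Thus $\psi$ solves \eqref{eq:liou}, and uniqueness gives convergence of the whole family. Finally, $e^\psi\ge c/d^2$ in $D$, so \eqref{eq:up} implies $\rho_\eps\le Ce^\psi$.
\end{proof}

\subsection{The decay rate}

For $N\ge2$, define
\begin{equation}\label{eq:Gamma}
\Gamma=\inf\Big\{\int_De^\psi|\nabla f|^2\ :\ f\in H^1(\Omega),\ \nabla f=0\text{ in }S,\ \int zf=0,\ \int zf^2=1\Big\}.
\end{equation}
This number depends only on $\Omega$, $S$, and the masses $\int_{S_j}z$. It is finite, since $f$ can be chosen locally constant near $\overline S$. It is positive by the Poincar\'e inequality, since $e^\psi\ge c$.

\begin{theorem}[Exact rate for small control weights]\label{th:asym}
Assume (T), and let $\uc^\star_\eps$ be any solutions of \eqref{eq:ocp}.
\begin{itemize}
\item[(i)] If $N=1$, there is $c>0$, depending only on $\Omega$ and $z$, such that $\gamma(\uc^\star_\eps)\ge c\mu$ for all small $\eps$.
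\item[(ii)] If $N\ge2$, then as $\eps\to0$,
\[
\gamma(\uc^\star_\eps)=(1+o(1))\,\frac{2\mu\,|S|\,\Gamma}{|\partial S|}\,\frac{\sqrt\eps}{\log(1/\eps)} .
\]
\end{itemize}
\end{theorem}

\begin{proof}
By Propositions~\ref{pr:eq} and~\ref{pr:el}, $\gamma(\uc^\star_\eps)=\mu\Lambda(q)$.

(i) Let $f\in H^1(\Omega)$, subtract a constant so that $\int_Sf=0$, and put $\mathcal E=\int q|\nabla f|^2$. Since $S$ is connected and $q\ge c$ there, $f|_S$ has an extension $\tilde f$ with $\norm{\tilde f}_{H^1(\Omega)}^2\le C\mathcal E$. The function $g=f-\tilde f$ vanishes on $S$. Hardy's inequality along the normals in the collar, and the Poincar\'e inequality elsewhere, give $\int_Dg^2/d^2\le C\norm{\nabla g}_2^2$. Using \eqref{eq:up}, we obtain
\[
\int qf^2\le2\norm z_\infty\norm{\tilde f}_2^2+\frac{C\eps}m\big(\norm{\nabla f}_2^2+\norm{\nabla\tilde f}_2^2\big)\le C\mathcal E,
\]
because $q\ge c\eps/m$ and $\eps/m\le1$. Hence $\Lambda(q)\ge c$.

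(ii) In view of \eqref{eq:masym}, it suffices to prove $m\Lambda(q)/\eps\to\Gamma$. Let $f$ be admissible in \eqref{eq:Gamma}, with finite energy. Proposition~\ref{pr:prof} and dominated convergence give $\int\rho_\eps|\nabla f|^2\to\int_De^\psi|\nabla f|^2$. Since $q\to z$ in $L^2$, we also have $\int qf\to0$ and $\int qf^2\to1$. Therefore $\limsup m\Lambda(q)/\eps\le\Gamma$.

Conversely, take eigenfunctions $f_\eps$ with
\[
\int qf_\eps=0,\qquad\int qf_\eps^2=1,\qquad\int\rho_\eps|\nabla f_\eps|^2=\frac{m\Lambda(q)}\eps\le C .
\]
Their gradients are bounded in $L^2$ because $\rho_\eps\ge c$. Their averages are bounded because $|(f_\eps)_\Omega|\le\norm q_2\norm{f_\eps-(f_\eps)_\Omega}_2$. Along a sequence realizing the lower limit, we may thus assume that $f_\eps\to f$ weakly in $H^1$ and strongly in $L^4$. Then $\int zf=0$ and $\int zf^2=1$. Moreover $\nabla f=0$ in $S$, since $\min_{\overline S}\rho_\eps\to\infty$.

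For each $s>0$, uniform convergence of $\rho_\eps$ on $\Omega\cap\{d>s\}$ and weak lower semicontinuity give
\[
\liminf_{\eps\to0}\frac{m\Lambda(q)}\eps\ge\int_{\Omega\cap\{d>s\}}e^\psi|\nabla f|^2 .
\]
Letting $s\to0$ shows that the lower limit is at least $\Gamma$.
\end{proof}

\begin{remark}[Choice of the Lyapunov function]
The proof of Theorem 3 in the arXiv version of \cite{source} uses the unweighted $L^2$ distance and relies on $a(e,e;\uc^\star)>0$ for all nonzero $e$ of zero mean. This inequality fails under (T) when $N\ge2$ and $\eps$ is small. To see this, take cutoffs $f_1,f_2$ with disjoint supports, where $f_j=1$ near $\overline{S_j}$ and $f_j=0$ near the other regions. Let $f=f_1-c_\eps f_2$ and $e=\sqrt q\,f$, with $c_\eps$ chosen so that $\int e=0$. The numbers $c_\eps$ are bounded because $\sqrt q\to\sqrt z$ in $L^2$. A direct computation gives
\[
a(e,e;\uc^\star)=\mu\int q|\nabla f|^2-\mu\int f^2|\nabla\sqrt q|^2 .
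\]
The first integral tends to zero by \eqref{eq:up}. The second tends to infinity, because $\sqrt z$ jumps across $\partial S_1$. The conclusion of that theorem remains valid by the weighted estimate \eqref{eq:decay}.
\end{remark}

\section{Conclusions}\label{sec:concl}

In this paper, we have quantified the stability of static density control on piecewise $C^2$ planar domains. The control energy alone guarantees a rate whose sharp exponent is set by the smallest angle of the domain. For the OCP without gradient penalty or external drift, optimality improves the worst case to a rate linear in small control weights. For targets satisfying (T), the rate remains bounded below for one region and is of exact order $\mu\sqrt\eps/\log(1/\eps)$ for several. This agrees qualitatively with the slow convergence observed for a two-part target in \cite{source}, although those simulations include a gradient penalty and so lie outside Theorem~\ref{th:asym}.

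Three questions are left for future work. The first is the sharp rate for optimal controls with a gradient penalty, where the reduction \eqref{eq:red} is unavailable and only Theorem~\ref{th:any} applies. The second is the extension of Theorem~\ref{th:asym} to target regions that have corners or touch an obstacle. The third is whether finite-element discretizations inherit these rates uniformly in the mesh size.

\end{document}
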